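\documentclass[1p]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\def\bE{{\mathbb{E}}}
\def\bP{{\mathbb{P}}}
\def\bI{{\mathbb{I}}}
\def\Fb{{\overline{F}}}
\def\Gb{{\overline{G}}}
\def\Hb{{\overline{H}}}
\def\gamchap{{\widehat\gamma_n}}
\def\chapx{{\hat{x}_{p_n,t_n}}}
\def\cvL{\stackrel{\mathcal L}{\longrightarrow}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the asymptotic normality of the Lynden-Bell integral estimator for extremes of truncated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the Hill-type estimator introduced by Worms and Worms for heavy-tailed data under random right truncation. Its asymptotic normality is given a short proof under the original assumptions, and that of the associated extreme quantile estimator follows. The proof rests on an explicit first moment bound for the linearization error of the Lynden-Bell estimator, valid for every sample size and arbitrarily far in the tail. This bound comes from an identity between binomial probabilities. No empirical process theory and no earlier limit theorem for truncated data is needed.
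\end{abstract}
\end{frontmatter}

\section{Introduction}

Under random right truncation, a variable $X$ is recorded only if it does not exceed an independent variable $Y$. Large values of $X$ are the most likely to be lost, so estimators of its extreme value index $\gamma_1$ have to be corrected. Gardes and Stupfler \cite{GS} did this by combining two Hill estimators. Worms and Worms \cite{WW} proposed instead to integrate the log-excesses over a threshold against the Lynden-Bell estimator $F_n$ of the distribution function of $X$. Their main theorem states that the resulting estimator $\gamchap$ is asymptotically normal.

The difficulty is that the weights of a Lynden-Bell integral depend on the whole sample, through the values at the data points of $F_n$ and of the proportion at risk $C_n$. The proof in \cite{WW} treats the numerator and the denominator of $\gamchap$ by different methods and goes through eight lemmas. It relies on four substantial results about truncated samples: uniform $\sqrt n$ rates for $F_n$ and $C_n$ \cite{Woodroofe}, a bound on the ratio of the true to the empirical proportion at risk, uniform over the data \cite{Stute,GS}, the vanishing probability of ``holes'' in the sample \cite{Holes}, and an expansion of the empirical cumulative hazard taken from \cite{GS}.

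A second route is due to Benchaira, Meraghni and Necir \cite{BMN}, who obtained a weighted Gaussian approximation of a tail product-limit process. Haouas et al.\ \cite{HNMB} transferred it to the version of $\gamchap$ with a random threshold. This route gives a functional result, but it is longer. It also requires second order conditions with negative parameters on both $X$ and $Y$, and in \cite{HNMB} a further restriction on the number of excesses.

In this note, we write $\gamchap$ as the integral of a tail function, as is classical for the Hill estimator. By Fubini's theorem, it is then enough to bound an expectation at each fixed point $x$, and no supremum has to be controlled. One elementary inequality (Proposition \ref{key}) provides this bound, and it replaces all four results listed above.

Several ingredients have precedents. The approximation of the cumulative hazard by the sum $L_n$ below is found in \cite{GS,WW}. The conditional binomial law of the number at risk was used by Woodroofe \cite{Woodroofe} to compute the bias of the empirical cumulative hazard, and by Stute and Wang \cite{SW}, together with the uniform ratio bound, to control remainder terms. The use of Lyapunov's theorem and the computation of the bias follow \cite{WW}. What we add is the inequality and the reduction of the theorem to it.

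Section 2 recalls the model and the theorems of \cite{WW}. Section 3 states the finite sample inequality, Section 4 concludes, and Section 5 contains the proofs. The appendix states the textbook bounds on regularly varying functions that we use.

\section{Framework and statement of the results}

\subsection{Notations and definition of the estimators}

Let $X$ and $Y$ be independent, positive and unbounded, with continuous distribution functions $F$ and $G$. Write $\Fb=1-F$, $\Gb=1-G$, $\Hb=\Fb\,\Gb$ and $p=\bP(X\leq Y)$. As in \cite{WW}, we condition on the number $n$ of recorded couples. The data $(X_i^*,Y_i^*)_{1\leq i\leq n}$ are thus i.i.d., with the law of $(X,Y)$ given $X\leq Y$. The function $C(x)=\bP(X_1^*\leq x\leq Y_1^*)$ and the distribution function $F^*$ of $X_1^*$ satisfy
\begin{equation}\label{model}
 C=\frac{F\,\Gb}{p}, \qquad dF^*=\frac{\Gb}{p}\,dF=C\,\frac{dF}{F}.
\end{equation}
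The Lynden-Bell estimator \cite{LB} of $F$ is
\[
 F_n(x)=\prod_{X_i^*>x}\Big(1-\frac1{R_i}\Big),
 \qquad\text{where}\qquad
 R_i=nC_n(X_i^*)=\sum_{j=1}^n \bI_{X_j^*\leq X_i^*\leq Y_j^*}\geq 1 .
\]
Put $\Fb_n=1-F_n$. Given deterministic thresholds $t_n\to\infty$ and orders $p_n\to0$, the estimators of $\gamma_1$ and of the quantile $x_{p_n}$, which solves $\Fb(x_{p_n})=p_n$, are
\[
 \gamchap=\frac1{\Fb_n(t_n)}\sum_{X_i^*>t_n}\frac{F_n(X_i^*)}{R_i}\log\frac{X_i^*}{t_n},
 \qquad
 \chapx=t_n\Big(\frac{\Fb_n(t_n)}{p_n}\Big)^{\gamchap}.
\]
Both are set to $0$ when $\Fb_n(t_n)=0$, an event whose probability will be seen to vanish.

\subsection{Assumptions and results}

Let $RV_\alpha$ be the class of positive measurable functions which are regularly varying at infinity with index $\alpha$. The first order condition is
\begin{equation}\label{first}
 \Fb\in RV_{-1/\gamma_1},\qquad \Gb\in RV_{-1/\gamma_2},\qquad 0<\gamma_1<\gamma_2 .
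\end{equation}
The second order condition involves only $l_F(x)=x^{1/\gamma_1}\Fb(x)$. It asks that, for some $\rho_1\leq0$ and $g\in RV_{\rho_1}$,
\begin{equation}\label{second}
 \lim_{t\to\infty}\frac1{g(t)}\Big(\frac{l_F(tz)}{l_F(t)}-1\Big)=h_{\rho_1}(z):=\int_1^z u^{\rho_1-1}du
 \qquad (z>1).
\end{equation}
The thresholds are required to satisfy
\begin{equation}\label{thresholds}
 v_n:=n\Hb(t_n)\to\infty \qquad\text{and}\qquad \sqrt{v_n}\,g(t_n)\to\lambda\in[0,\infty).
\end{equation}
These are the assumptions of \cite{WW}, except that we also allow $\lambda=0$. The next two statements are Theorems 1 and 2 of that paper.

\begin{theo}\label{main}
Under (\ref{first}), (\ref{second}) and (\ref{thresholds}), we have $\sqrt{v_n}\,(\gamchap-\gamma_1)\cvL\mathcal N(\lambda m,s^2)$, with
\[
 m=\frac{\gamma_1^2}{1-\gamma_1\rho_1}
 \qquad\text{and}\qquad
 s^2=p\gamma_1^2\,\frac{1+(\gamma_1/\gamma_2)^2}{(1-\gamma_1/\gamma_2)^3}.
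\]
\end{theo}

\begin{theo}\label{quantile}
Suppose in addition that $\rho_1<0$, that $d_n:=\Fb(t_n)/p_n\to\infty$ and that $\sqrt{v_n}/\log d_n\to\infty$. Then
\[
 \frac{\sqrt{v_n}}{\log d_n}\Big(\frac{\chapx}{x_{p_n}}-1\Big)\cvL\mathcal N(\lambda m,s^2).
\]
\end{theo}

\section{Finite sample behaviour}

For $x$ such that $F(x)>0$, set
\[
 L_n(x)=\sum_{i=1}^n\frac{\bI_{X_i^*>x}}{nC(X_i^*)},\qquad
 \Lambda(x)=\int_x^\infty\frac{dF}{F}=-\log F(x),\qquad
 \sigma_n^2(x)=\int_x^\infty\frac1{nC}\,\frac{dF}{F}.
\]
The terms of $L_n(x)$ are i.i.d., and by (\ref{model}) this sum has mean $\Lambda(x)$ and variance at most $\sigma_n^2(x)$. Define the remainder $r_n$ by
\begin{equation}\label{expansion}
 \Fb_n=\Fb+(L_n-\Lambda)+r_n .
\end{equation}

\begin{prop}\label{key}
For every $n\geq1$ and every $x$ such that $F(x)>0$,
\[
 \bE|r_n(x)|\;\leq\;\sigma_n(x)\Big(\sigma_n(x)+2\sqrt{\Lambda(x)}\Big).
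\]
\end{prop}

None of the assumptions of Section 2.2 is needed here. There is also no condition linking $x$ to $n$, so the bound can be integrated in $x$ up to infinity.

\section{Conclusion}

Proposition \ref{key} accounts for all the dependence between the Lynden-Bell weights, in the numerator and in the denominator of $\gamchap$ alike. What is left is a central limit theorem for a sum of independent variables, and the usual bias of the Hill estimator. The uniform ratio bound is not needed because the number at risk is removed from the denominator by an exact identity. Holes (indices with $R_i=1$, which make $F_n$ vanish on their left) need no special treatment because the logarithm of $F_n$ is never taken. As in \cite{WW}, the threshold is deterministic; for random thresholds we refer to \cite{BMN,HNMB}.

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{main}}

Besides Proposition \ref{key}, we need one deterministic limit. It is a variant of Lemma 8 in \cite{WW} and is proved in Section 5.4.

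\begin{lem}\label{moments}
Under (\ref{first}), for $k\geq0$ and $0\leq a<\gamma_2/\gamma_1$, the quantity
\[
 M_t(k,a)=\frac1{\Fb(t)}\int_t^\infty\Big|\log\frac xt-\gamma_1\Big|^k\Big(\frac{\Gb(t)}{C(x)}\Big)^a\,\frac{dF(x)}{F(x)}
\]
converges, as $t\to\infty$, to $p^a\gamma_1^k\int_0^\infty|u-1|^k e^{-(1-a\gamma_1/\gamma_2)u}\,du<\infty$.
\end{lem}

From now on $n$ is large, $t=t_n$ and $\Delta_n=\Fb_n(t)/\Fb(t)$. Consider the linear functional
\[
 T_nf=\frac{\sqrt{v_n}}{\Fb(t)}\Big(\int_1^\infty f(tz)\,\frac{dz}z-\gamma_1f(t)\Big).
\]
Almost surely there are no ties, so $F_n$ jumps by $F_n(X_i^*)/R_i$ at $X_i^*$, and therefore $\Fb_n(x)=\sum_{X_i^*>x}F_n(X_i^*)/R_i$. Integrating gives $\int_1^\infty\Fb_n(tz)\,dz/z=\Fb_n(t)\,\gamchap$. With (\ref{expansion}), this yields
\begin{equation}\label{decomp}
 \Delta_n\sqrt{v_n}\,(\gamchap-\gamma_1)=T_n\Fb_n=T_n\Fb+T_n(L_n-\Lambda)+T_nr_n .
\end{equation}
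The integrals converge, because $\Fb_n$ and $L_n$ vanish beyond the data and $\Lambda\sim\Fb$ at infinity.

\medskip\noindent{\it The bias.}
By (\ref{second}) and dominated convergence, the domination being (\ref{drees}) with $\delta<1/\gamma_1$,
\[
 T_n\Fb=\sqrt{v_n}\int_1^\infty z^{-1/\gamma_1-1}\Big(\frac{l_F(tz)}{l_F(t)}-1\Big)dz
 \;\longrightarrow\;\lambda\int_1^\infty z^{-1/\gamma_1-1}h_{\rho_1}(z)\,dz=\lambda m .
\]

\medskip\noindent{\it The remainder and the factor $\Delta_n$.}
We have $n\sigma_n^2(x)=M_x(0,1)\,\Fb(x)/\Gb(x)$. Here $M_x(0,1)$ is bounded for large $x$ by Lemma \ref{moments}, and $\Fb/\Gb$ is regularly varying with negative index. Since $\Fb(t)/(n\Gb(t))=\Fb(t)^2/v_n$, Potter's bound (\ref{potter}) provides constants $K,\eta>0$ such that
\[
 \frac{\sqrt{v_n}}{\Fb(t)}\,\sigma_n(tz)\leq Kz^{-\eta}\qquad(z\geq1).
\]
In particular $\varepsilon_n:=\sigma_n(t)+2\sqrt{\Lambda(t)}\to0$. As $\sigma_n$ and $\Lambda$ are nonincreasing, Proposition \ref{key} gives $\bE|r_n(tz)|\leq\varepsilon_n\sigma_n(tz)$ for $z\geq1$. By Fubini's theorem and (\ref{expansion}) respectively,
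\begin{equation}\label{negligible}
 \bE|T_nr_n|\leq K(\eta^{-1}+\gamma_1)\,\varepsilon_n\to0,
 \qquad
 \bE|\Delta_n-1|\leq\frac{K(1+\varepsilon_n)}{\sqrt{v_n}}\to0 .
\end{equation}

\medskip\noindent{\it The linear term.}
Since $\Lambda=\bE L_n$, we have $T_n(L_n-\Lambda)=\sum_{i=1}^n(\xi_{i,n}-\bE\xi_{i,n})$, with the i.i.d.\ variables
\[
 \xi_{i,n}=\frac1{\sqrt{v_n}}\Big(\log\frac{X_i^*}t-\gamma_1\Big)\frac{\Gb(t)}{C(X_i^*)}\,\bI_{X_i^*>t}.
\]
By (\ref{model}), $n\,\bE|\xi_{1,n}|^q=v_n^{1-q/2}M_t(q,q-1)$, and Lemma \ref{moments} applies for $1\leq q<1+\gamma_2/\gamma_1$. The choice $q=1$ gives $n(\bE\xi_{1,n})^2=O(v_n/n)\to0$. The choice $q=2$ gives, with $\theta=1-\gamma_1/\gamma_2$,
\[
 n\,\bE\xi_{1,n}^2\;\longrightarrow\;p\gamma_1^2\Big(\frac2{\theta^3}-\frac2{\theta^2}+\frac1\theta\Big)=s^2 .
\]
Since $\gamma_1<\gamma_2$, we may also choose $q>2$, and then $n\,\bE|\xi_{1,n}-\bE\xi_{1,n}|^q\leq2^qn\,\bE|\xi_{1,n}|^q\to0$. By Lyapunov's theorem, $T_n(L_n-\Lambda)\cvL\mathcal N(0,s^2)$.

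\medskip
Theorem \ref{main} now follows from (\ref{decomp}) and Slutsky's lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{quantile}}

For large $n$ we have $x_{p_n}>t$ and $d_n=(x_{p_n}/t)^{1/\gamma_1}\,l_F(t)/l_F(x_{p_n})$. Hence, on the event $\{\Delta_n>0\}$, whose probability tends to $1$,
\[
 \log\frac{\chapx}{x_{p_n}}=(\gamchap-\gamma_1)\log d_n+\gamchap\log\Delta_n-\gamma_1\log\frac{l_F(x_{p_n})}{l_F(t)} .
\]
The second term is $O_{\bP}(v_n^{-1/2})$ by (\ref{negligible}). The third is $O(g(t))=O(v_n^{-1/2})$ by (\ref{drees}) with $\delta=-\rho_1$, because $h_{\rho_1}$ is bounded on $[1,\infty)$. As $\log d_n\to\infty$, Theorem \ref{main} shows that the left-hand side, multiplied by $\sqrt{v_n}/\log d_n$, converges in law to $\mathcal N(\lambda m,s^2)$. This multiplier tends to infinity, so the delta method applied to the exponential gives the result. \hfill$\square$

\subsection{Proof of Proposition \ref{key}}

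Fix $x$, write $L,\Lambda,\sigma$ for $L_n(x),\Lambda(x),\sigma_n(x)$, and assume $\sigma<\infty$, since otherwise there is nothing to prove. Put
\[
 a_i=\frac{\bI_{X_i^*>x}}{R_i}\in[0,1],\qquad b_i=\frac{\bI_{X_i^*>x}}{nC(X_i^*)}\geq0,
\]
so that $F_n(x)=\prod_i(1-a_i)$ and $e^{-L}=\prod_ie^{-b_i}$. Since $F(x)=e^{-\Lambda}$,
\[
 r_n(x)=\big\{e^{-L}-F_n(x)\big\}-\big\{e^{-L}-e^{-\Lambda}+e^{-\Lambda}(L-\Lambda)\big\}-\Fb(x)(L-\Lambda).
\]
For the first bracket, use the inequality $|\prod_i u_i-\prod_i w_i|\leq\sum_i|u_i-w_i|$, valid for numbers in $[0,1]$, together with $|e^{-b}-1+b|\leq b^2/2$ for $b\geq0$. For the second, use Taylor's formula. We obtain
\begin{equation}\label{pathwise}
 |r_n(x)|\leq\sum_i|a_i-b_i|+\frac12\sum_ib_i^2+\frac12(L-\Lambda)^2+\Fb(x)\,|L-\Lambda| .
\end{equation}
Now $\bE(L-\Lambda)^2\leq\sum_i\bE b_i^2=\sigma^2$ and $\Fb(x)\leq\min(1,\Lambda)\leq\sqrt\Lambda$. The last three terms of (\ref{pathwise}) thus have total expectation at most $\sigma^2+\sigma\sqrt\Lambda$.

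It remains to treat the first sum. Given $X_1^*=u>x$, the variable $R_1-1$ is binomial $\mathcal B(n-1,c)$, where $c=C(u)$. If $B$ is binomial $\mathcal B(n,c)$, the identity $\frac1k\binom{n-1}{k-1}=\frac1n\binom nk$ reads
\[
 \frac1k\,\bP(R_1=k\mid X_1^*=u)=\frac1{nc}\,\bP(B=k)\qquad(1\leq k\leq n).
\]
Consequently
\[
 \bE\Big[\,\Big|\frac1{R_1}-\frac1{nc}\Big|\;\Big|\;X_1^*=u\Big]
 =\sum_{k=1}^n\frac{|k-nc|}{(nc)^2}\,\bP(B=k)
 \leq\frac{\sqrt{\mathrm{Var}\,B}}{(nc)^2}\leq(nc)^{-3/2}.
\]
We integrate in $u$ by means of (\ref{model}) and apply the Cauchy--Schwarz inequality:
\[
 \bE\sum_i|a_i-b_i|\leq n\int_x^\infty\frac{dF^*}{(nC)^{3/2}}=\int_x^\infty\frac1{\sqrt{nC}}\,\frac{dF}F\leq\sigma\sqrt\Lambda .
\]
Altogether $\bE|r_n(x)|\leq\sigma^2+2\sigma\sqrt\Lambda$. \hfill$\square$

\subsection{Proof of Lemma \ref{moments}}

Let $Z_t$ have the law of $X/t$ given $X>t$, and put $\varphi_t(z)=|\log z-\gamma_1|^k\,(\Gb(t)/\Gb(tz))^a$. Since $C=F\Gb/p$ and $F(t)\leq F\leq1$ on $[t,\infty)$, we have $M_t(k,a)=(1+o(1))\,p^a\,\bE\varphi_t(Z_t)$.

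For $z\geq1$, $\bP(Z_t>z)=\Fb(tz)/\Fb(t)\to z^{-1/\gamma_1}$. Thus $Z_t\cvL e^{\gamma_1E}$, where $E$ is standard exponential. Moreover $\varphi_t(z)\to|\log z-\gamma_1|^kz^{a/\gamma_2}$ uniformly on compact subsets of $[1,\infty)$. It follows that
\[
 \varphi_t(Z_t)\cvL\gamma_1^k\,|E-1|^k\,e^{a\gamma_1E/\gamma_2}.
\]
Choose $a/\gamma_2<\beta<\beta'<1/\gamma_1$. By (\ref{potter}) applied to $1/\Gb$ and to $\Fb$, there is a constant $K$ such that $\varphi_t(z)\leq Kz^\beta$ and $\bP(Z_t>z)\leq2z^{-\beta'}$ for all large $t$ and all $z\geq1$. The variables $\varphi_t(Z_t)$ are therefore uniformly integrable, and their expectations converge to that of the limit. \hfill$\square$

\section{Appendix}

We use the following two classical facts. Neither involves truncation.

\medskip\noindent{\it Uniform convergence and Potter's bound} (\cite{BGT}, Theorems 1.5.2 and 1.5.6).
If $f\in RV_\alpha$, then $f(tz)/f(t)\to z^\alpha$ uniformly on compact subsets of $(0,\infty)$. Moreover, for each $\delta>0$ and all large $t$,
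\begin{equation}\label{potter}
 f(tz)/f(t)\leq2z^{\alpha+\delta}\qquad(z\geq1).
\end{equation}

\medskip\noindent{\it Drees' bound} (\cite{dHF}, Theorem B.2.18).
Let $f$ be measurable and $A$ positive, with $(f(tz)-f(t))/A(t)\to h_\rho(z)$ for all $z>0$. Then there is a function $A_0\sim A$ such that, for each $\delta>0$ and all large $t$,
\[
 \Big|\frac{f(tz)-f(t)}{A_0(t)}-h_\rho(z)\Big|\leq z^{\rho+\delta}\qquad(z\geq1).
\]
Under (\ref{second}), this applies to $f=l_F$ and $A=g\,l_F$. Indeed, the limit extends from $z>1$ to $z<1$ because $A\in RV_{\rho_1}$ and $h_{\rho_1}(z)=-z^{\rho_1}h_{\rho_1}(1/z)$. Hence, for each $\delta>0$ and all large $t$,
\begin{equation}\label{drees}
 \Big|\frac{l_F(tz)}{l_F(t)}-1\Big|\leq2g(t)\big(h_{\rho_1}(z)+z^{\rho_1+\delta}\big)\qquad(z\geq1).
\end{equation}

\end{document}
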